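\documentclass[11pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\wick}[1]{{:}\,#1\,{:}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A One-Sided Random Tensor Estimate of Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20, 15B52, 46L52, 60H07}

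\begin{abstract}
The abstract random tensor estimate bounds the norm of a matrix built from Wick-renormalized products of $k$ Gaussians. If the matrix is self-adjoint and $k$ is even, the two ends of its spectrum can differ by a power of its dimension $D$. We estimate each end separately, for every $k$ and with pairings allowed. Up to an optimal factor $C_k(\log 2D)^{k/2}$, the expected positive part of the largest eigenvalue equals the largest eigenvalue of a deterministic matrix, the compression to polynomials of degree at most $k$. For $p\geq C_k\log 2D$, the compression to degree $p$ gives the $L^p$ norm up to constants depending only on $k$. We also prove a dimension-free Khintchine inequality for the Schatten norms, of exponent at least $2$, of the positive part of the matrix.
\end{abstract}

\maketitle

\section{Introduction}

The non-commutative Khintchine inequality bounds the norm of a Gaussian matrix by two deterministic matrix norms. Its extension to products of Gaussians is known in dispersive PDE as the abstract random tensor estimate of Deng, Nahmod, and Yue \cite[Proposition 4.14]{DNY}. Kaneshiro \cite[Theorem 1.3]{K} recently proved the following version, which allows pairings. Let $(g_n)_{n\in\mathbb Z^d}$ be independent standard complex Gaussians and let $J=\{1,\dots,k\}$. Let $\mathcal L(g_{n_J}^{\iota_J})$ be the Wick product of $g_{n_1},\dots,g_{n_k}$, with conjugations prescribed by the signs $\iota_J$. It is a product of Laguerre-type polynomials. If the tensor $h$ is supported on frequencies of size at most $N$, then $G_{n_An_B}=\sum_{n_J}h_{n_Jn_An_B}\mathcal L(g_{n_J}^{\iota_J})$ satisfies
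\begin{equation}\label{eq:DNY}
 \E\big[\|G\|_{n_A\to n_B}^p\big]^{\frac1p}\lesssim p^{\frac k2}(\log N)^{\frac k2}\max_{X\subset J}\|h\|_{n_An_X\to n_Bn_{J\setminus X}}.
\end{equation}

Suppose that $G$ is self-adjoint, as is the potential of a Schr\"odinger operator. Then one often needs a bound on one side only, and the norm can be far too large for this purpose. For a standard complex Gaussian vector $g\in\C^D$, with $D\geq2$, consider
\begin{equation}\label{eq:spike}
 G_{ab}=-(g_a\overline{g_b}-\delta_{ab}).
\end{equation}
Its norm is of order $D$, but its largest eigenvalue is $1$. We therefore ask which deterministic quantity governs \emph{one end} of the spectrum of a renormalized random tensor. It is convenient to answer in real coordinates.

\begin{definition}[Self-adjoint random tensors]\label{def:G}
Let $x=(x_1,\dots,x_M)$ be a standard real Gaussian vector and $[M]=\{1,\dots,M\}$. A \emph{self-adjoint random tensor of order $k\geq1$ and dimension $D$} is a random matrix
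\begin{equation}\label{eq:G}
 G=\sum_{n_J\in[M]^k}h_{n_J}\,\wick{x_{n_1}\cdots x_{n_k}},
\end{equation}
where the $h_{n_J}\in\C^{D\times D}$ are deterministic, self-adjoint, and symmetric in $n_1,\dots,n_k$. The indices may repeat. Put $\cH_i=\C^D\otimes(\C^M)^{\otimes i}$. For $0\leq i\leq k$, the \emph{flattening} $h^{(i)}:\cH_{k-i}\to\cH_i$ is
\[
 (h^{(i)}w)_{n_1\dots n_i}=\sum_{n_{i+1},\dots,n_k}h_{n_1\dots n_k}w_{n_{i+1}\dots n_k}.
\]
\end{definition}

The adjoint of $h^{(i)}$ is $h^{(k-i)}$, so for even $k$ the \emph{middle flattening} $h^{(k/2)}$ is self-adjoint. Since Wick products are multilinear, every self-adjoint $G$ in \eqref{eq:DNY} takes the form \eqref{eq:G} once we split each $g_n$ into real and imaginary parts and symmetrize. The first step is an isometry in each index and the second is an average, so neither increases the maximum in \eqref{eq:DNY}.

\begin{definition}[Test eigenvalues]
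A \emph{test polynomial} is a polynomial map $\psi:\R^M\to\C^D$. We set $Q(\psi)=\E\ip{\psi(x)}{G\psi(x)}$ and
\[
 \Lambda_m(h)=\max\big\{Q(\psi):\ \deg\psi\leq m,\ \E|\psi|^2=1\big\}.
\]
\end{definition}

Constant test polynomials show that $\Lambda_m(h)\geq0$. By Lemma~\ref{lem:form}, $\Lambda_m(h)$ is the largest eigenvalue of an explicit block matrix made from the flattenings of $h$.

For a self-adjoint matrix $S$, let $S_+$ be its positive part and $\lambda_+(S)=\max\{\lambda_{\max}(S),0\}$. Throughout, $c$ and $C$ are positive constants that depend only on $k$.

\begin{theorem}[One-sided random tensor estimate]\label{thm:main}
Let $G$ be a self-adjoint random tensor of order $k$ and dimension $D$.
\begin{enumerate}
\item[(i)] For all $p\geq1$,
\[
 c\,\Lambda_k(h)\leq\E\big[\lambda_+(G)^p\big]^{\frac1p}\leq C(p+\log D)^{\frac k2}\Lambda_k(h).
\]
\item[(ii)] For all integers $p\geq C\log(2D)$,
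\[
 c\,\Lambda_p(h)\leq\E\big[\lambda_+(G)^p\big]^{\frac1p}\leq C\,\Lambda_p(h).
\]
\end{enumerate}
\end{theorem}

The size of the negative part of $G$ does not enter, and replacing $G$ by $-G$ gives the other end of the spectrum. For odd $k$, the matrices $G$ and $-G$ have the same law, so the distinction between the two ends matters only for even $k$. The factor $(p+\log D)^{k/2}$ is optimal (Example~\ref{ex:sharp}). Renormalization is also essential: if the products are only centered, then (i) fails by a power of $D$ for test polynomials of any fixed degree (Example~\ref{ex:centered}).

We deduce the upper bound in (i) from a dimension-free statement. Write $\|\cdot\|_{S_q}$ for the Schatten norm, and $\nabla^a\psi=(\partial_{n_1}\cdots\partial_{n_a}\psi)_{n_1,\dots,n_a}$, which takes values in $\cH_a$.

\begin{definition}[Majorants]
A \emph{majorant} of $h$ is a tuple $(A_0,\dots,A_k)$ of deterministic positive semidefinite operators, with $A_a$ acting on $\cH_a$, such that
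\begin{equation}\label{eq:majorant}
 Q(\psi)\leq\sum_{a=0}^k\E\ip{\nabla^a\psi}{A_a\nabla^a\psi}\qquad\text{whenever }\deg\psi\leq k.
\end{equation}
We let $\Sigma_q(h)$ be the infimum of $\sum_a\|A_a\|_{S_q}$ over all majorants.
\end{definition}

Condition \eqref{eq:majorant} is a single linear matrix inequality. Thus $\Sigma_q(h)$ is the value of a finite-dimensional convex program.

\begin{theorem}[One-sided Khintchine inequality]\label{thm:schatten}
Let $G$ be a self-adjoint random tensor of order $k$. For all $2\leq q<\infty$,
\[
 c\,\Sigma_q(h)\leq\E\big[\Tr G_+^q\big]^{\frac1q}\leq Cq^{\frac k2}\,\Sigma_q(h).
\]
\end{theorem}

The simplest choice of majorant shows that the negative part of the middle flattening can be deleted from the usual bounds.

\begin{corollary}\label{cor:flat}
Let $G$ be as in Theorem~\ref{thm:main}. For $p\geq1$ and $q\geq2$,
\begin{align*}
 \E\big[\lambda_+(G)^p\big]^{\frac1p}&\leq C(p+\log D)^{\frac k2}\max\Big\{\lambda_+(h^{(k/2)}),\ \max_{i<k/2}\|h^{(i)}\|_{\op}\Big\},\\
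 \E\big[\Tr G_+^q\big]^{\frac1q}&\leq Cq^{\frac k2}\max\Big\{\|(h^{(k/2)})_+\|_{S_q},\ \max_{i<k/2}\|h^{(i)}\|_{S_q}\Big\}.
\end{align*}
For odd $k$, the terms containing $h^{(k/2)}$ are omitted.
\end{corollary}

Applied to $\left(\begin{smallmatrix}0&G\\G^*&0\end{smallmatrix}\right)$, the corollary recovers \eqref{eq:DNY}. The theorems are stronger than the corollary. In \eqref{eq:spike}, every flattening has norm at least $\sqrt{D/2}$, whereas $\Lambda_2(h)\leq1$.

\begin{example}[Defocusing potentials]
Let $(\phi_y)$ be finitely many linear combinations of the $g_n$, with arbitrary correlations, and let $(T_y)$ be positive semidefinite $D\times D$ matrices. Consider the potential
\[
 V=\sum_y\wick{|\phi_y|^{2\kappa}}\;T_y,
\]
which has order $k=2\kappa$. The function $|\phi|^{2\kappa}$ is a positive multiple of the average of $(\re e^{i\theta}\phi)^{2\kappa}$ over $\theta$. For $v\in\R^M$, the middle flattening of $\wick{\ip vx^{2\kappa}}\,T_y$ is $T_y\otimes(vv^{\mathsf T})^{\otimes\kappa}$. Hence the middle flattening of $V$ is positive semidefinite, and Corollary~\ref{cor:flat} bounds $V$ from below without it.

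More generally, let $V$ be any self-adjoint random tensor of order $k$, and let $H_0$ be deterministic and positive definite. With $C$ as in Theorem~\ref{thm:main}(i), suppose that
\[
 \E\big\langle\psi,\big(H_0+eC(p+\log D)^{\frac k2}V\big)\psi\big\rangle\geq0\qquad\text{whenever }\deg\psi\leq k.
\]
Then $H_0+V$ is positive semidefinite with probability at least $1-e^{-p}$. This follows from Markov's inequality and the theorem for $G=-H_0^{-1/2}VH_0^{-1/2}$.
\end{example}

The known proofs of \eqref{eq:DNY} do not separate the two ends of the spectrum. The even trace moments in \cite{DNY} ignore signs. The decoupling in \cite[Lemma 4.2]{K} produces a matrix with a symmetric law, whose largest eigenvalue has moments comparable to those of its norm. Our upper bounds rest instead on three steps:
\begin{enumerate}
\item[(i)] an expansion of squares under the Ornstein--Uhlenbeck semigroup (Lemma~\ref{lem:squares}, in Section 2.2);
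\item[(ii)] an extension of \eqref{eq:majorant} from degree $k$ to all degrees (Lemma~\ref{lem:extension}, in Section 3);
\item[(iii)] a smoothing of the optimal test function that loses only a constant, however negative $G$ may be (Lemma~\ref{lem:smoothing}, in Section 4).
\end{enumerate}

\begin{remark}
Khintchine inequalities for the norm of a matrix chaos go back to Haagerup and Pisier \cite{HP}, \cite[Remark 9.8.9]{P}. They were developed and sharpened by Bandeira, Lucca, Nizi\'c-Nikolac, and van Handel \cite{BLNvH}. One-sided bounds are known for sums of independent positive semidefinite matrices; see Oliveira \cite{O} and Tropp \cite{T}. We are not aware of a one-sided characterization for chaos of general order. The difficulty of treating $\lambda_+$ by polynomial methods was pointed out in another context in \cite[Section 1.2]{HKPRSS}.

Several of our ingredients have precedents. Bounding Wick polynomials by powers of the number operator is classical in quantum field theory \cite{GJ}, and Fock space methods were recently applied to matrix concentration in \cite{BKNPW}. Lee, Raghavendra, and Steurer \cite{LRS} approximate positive matrix-valued functions by squares of polynomials. The closest technique is that of \cite[Theorem 3.4]{EF}, where a positive matrix-valued function on the cube is split, after noise, into a smooth square and a small positive remainder. Section 4 uses splittings of the same kind. Here we absorb the remainder into the quantity being estimated, and Lemma~\ref{lem:extension} then lowers the degree to $k$, independently of the dimension.
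\end{remark}

\section{Background}

\subsection{Deterministic background}

We write $S\preceq T$ if $T-S$ is positive semidefinite, and $q'=q/(q-1)$. The first inequality below is due to McCarthy \cite{Mc}. The second is a matrix inequality of Stroock--Varopoulos type, proved in the same way as the mean value trace inequality of \cite{MJCFT}.

\begin{lemma}[Trace inequalities]\label{lem:trace}
Let $S$ and $T$ be self-adjoint matrices.
\begin{enumerate}
\item[(i)] If $S,T\succeq0$ and $1\leq r\leq2$, then $\Tr S^r+\Tr T^r\leq\Tr(S+T)^r$.
\item[(ii)] If $q\geq2$, then
\[
 \Tr\Big[\big(S_+^{\frac{q+1}2}-T_+^{\frac{q+1}2}\big)\big(S_+^{\frac{q-1}2}-T_+^{\frac{q-1}2}\big)\Big]\leq\frac q2\Tr\big[(S_+^{q-1}-T_+^{q-1})(S-T)\big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $t\mapsto t^{r-1}$ is operator monotone, so $\Tr S^r\leq\Tr[S(S+T)^{r-1}]$. Adding the same bound for $T$ proves (i).

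For (ii), take spectral decompositions $S=\sum_aa\Pi_a$ and $T=\sum_bb\Pi_b'$. For real functions $f_1,f_2$,
\begin{multline*}
 \Tr\big[(f_1(S)-f_1(T))(f_2(S)-f_2(T))\big]\\
 =\sum_{a,b}(f_1(a)-f_1(b))(f_2(a)-f_2(b))\Tr[\Pi_a\Pi_b'].
\end{multline*}
Since $\Tr[\Pi_a\Pi'_b]\geq0$, it is enough to treat scalars. For $a,b\geq0$,
\[
 \big(a^{\frac{q+1}2}-b^{\frac{q+1}2}\big)\big(a^{\frac{q-1}2}-b^{\frac{q-1}2}\big)\leq\big(a^{\frac q2}-b^{\frac q2}\big)^2\leq\frac{q^2}{4(q-1)}(a^{q-1}-b^{q-1})(a-b).
\]
The first step is the arithmetic-geometric mean inequality, and the second is Cauchy--Schwarz for $\int_b^at^{q/2-1}\,dt$. The constant is at most $q/2$. For real $a,b$, apply this to $a_+,b_+$ and use $|a_+-b_+|\leq|a-b|$.
\end{proof}

\subsection{Probabilistic background}

For a matrix-valued function $F$ of $x$, we write
\[
 \tau(F)=\E\Tr F,\qquad\|F\|_r=\big(\E\|F\|_{S_r}^r\big)^{\frac1r}.
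\]
These norms satisfy H\"older's inequality, and they are monotone on positive semidefinite functions. We refer to \cite{J} for the following facts about Wiener chaos.

Let $F_\ell$ be the projection of $F$ onto the $\ell$th chaos, and $F_{\leq m}=\sum_{\ell\leq m}F_\ell$. The letter $\nu$ denotes a finite sequence in $[M]$, with length $|\nu|$, and $\partial^\nu$ is the corresponding derivative. It lowers the order of a chaos by $|\nu|$. For polynomials $f,f_1,f_2$ and $r\leq\ell$,
\begin{gather}
 \E\big[\wick{x_{n_1}\cdots x_{n_k}}\,f\big]=\E[\partial_{n_1}\cdots\partial_{n_k}f],\label{eq:ibp}\\
 \E[\overline{f_1}f_2]=\sum_\nu\frac{\overline{\E[\partial^\nu f_1]}\,\E[\partial^\nu f_2]}{|\nu|!},\qquad
 \sum_{|\nu|=r}\|\partial^\nu F_\ell\|_2^2=\frac{\ell!}{(\ell-r)!}\|F_\ell\|_2^2.\label{eq:parseval}
\end{gather}
With $y$ an independent copy of $x$, the Ornstein--Uhlenbeck semigroup is
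\[
 P_tF(x)=\E_y\big[F(e^{-t}x+\sqrt{1-e^{-2t}}\,y)\big]=\sum_\ell e^{-t\ell}F_\ell(x).
\]
It is symmetric, preserves the order $\preceq$, and contracts $\|\cdot\|_r$ for $r\geq1$. Because $G$ is renormalized,
\begin{equation}\label{eq:eigen}
 P_tG=e^{-kt}G.
\end{equation}
We call $F$ \emph{regular} if $\|F_\ell\|_2$ decays exponentially in $\ell$. If $\|F\|_2<\infty$ and $t>0$, then $P_tF$ and all its derivatives are regular, and its chaos expansion may be differentiated term by term.

If $\Psi$ takes values in the $D\times D'$ matrices, we view $\nabla^a\Psi$ as a map $\C^{D'}\to\cH_a$ and set
\[
 \Gamma_a(\Psi)=\E\big[(\nabla^a\Psi)(\nabla^a\Psi)^*\big]\succeq0.
\]
For regular $\Psi$, orthogonality gives $\Gamma_a(\Psi)=\sum_\ell\Gamma_a(\Psi_\ell)$.

\begin{lemma}[Squares under the semigroup]\label{lem:squares}
Let $\Phi$ be a continuous function of polynomial growth with self-adjoint values. For $t>0$,
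\begin{equation}\label{eq:squares}
 P_t(\Phi^2)=\sum_\nu\frac{(e^{2t}-1)^{|\nu|}}{|\nu|!}(\partial^\nu P_t\Phi)^2\succeq(P_t\Phi)^2.
\end{equation}
Moreover, for $a\geq0$, $m\geq1$ and $r\geq1$,
\begin{equation}\label{eq:gamma}
 \Big\|\sum_{\ell\leq m}\Gamma_a(\Phi_\ell)\Big\|_{S_r}\leq e\,a!\,m^a\|\Phi^2\|_r.
\end{equation}
\end{lemma}

\begin{proof}
Fix $x$ and put $f(y)=\Phi(e^{-t}x+\sqrt{1-e^{-2t}}\,y)$. Differentiating the Gaussian kernel gives
\[
 \E_y\big[f(y)\,\wick{y_{\nu_1}\cdots y_{\nu_{|\nu|}}}\big]=(e^{2t}-1)^{|\nu|/2}\,\partial^\nu P_t\Phi(x).
\]
Thus \eqref{eq:squares} is Parseval's identity for $\E_y[f^2]$.

Now take $t=1/(2m)$ and $U=\nabla^aP_t\Phi$. Keeping only the terms with $|\nu|=a$ in \eqref{eq:squares}, we get $U^*U\preceq a!\,m^aP_t(\Phi^2)$. The matrices $UU^*$ and $U^*U$ have the same Schatten norms, so
\[
 \|\Gamma_a(P_t\Phi)\|_{S_r}\leq\E\|U^*U\|_{S_r}\leq a!\,m^a\|\Phi^2\|_r.
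\]
Finally, $\Gamma_a(P_t\Phi)=\sum_\ell e^{-\ell/m}\Gamma_a(\Phi_\ell)\succeq e^{-1}\sum_{\ell\leq m}\Gamma_a(\Phi_\ell)$.
\end{proof}

Nelson's hypercontractivity theorem \cite[Chapter 5]{J} states that $\|P_tf\|_r\leq\|f\|_p$ for scalar $f$ when $1<p\leq r$ and $e^{2t}=(r-1)/(p-1)$. Together with Minkowski's inequality, it gives
\begin{equation}\label{eq:hyper}
 \|\psi\|_r\leq(r-1)^{\frac m2}\|\psi\|_2
\end{equation}
for $r\geq2$ and test polynomials of degree at most $m$. The next lemma is Borell's argument \cite{B}, which does not require $F$ to be even.

\begin{lemma}[Moment comparison]\label{lem:moments}
Let $F\geq0$ be a convex and positively homogeneous function on the self-adjoint matrices, such as $\lambda_+$ or a norm. For $1<p\leq r<\infty$,
\[
 \|F(G)\|_r\leq\Big(\frac{r-1}{p-1}\Big)^{\frac k2}\|F(G)\|_p,\qquad\|F(G)\|_2\leq3^k\|F(G)\|_1.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:eigen} and Jensen's inequality, $e^{-kt}F(G)\leq P_t(F(G))$. Hypercontractivity then gives the first bound. The second follows from its case $(p,r)=(2,4)$ and from $\|f\|_2\leq\|f\|_1^{1/3}\|f\|_4^{2/3}$.
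\end{proof}

We need the usual Khintchine inequality only for the lower bound in Theorem~\ref{thm:schatten}, and only for exponents between $2$ and $4$.

\begin{lemma}[{Khintchine inequality for polynomials \cite{HP}}]\label{lem:NCK}
If $\Psi$ is a $D\times D'$ matrix polynomial of degree at most $k$ and $2\leq r\leq4$, then
\[
 \|\Psi\|_r^2\leq C\max_{0\leq a\leq k}\|\Gamma_a(\Psi)\|_{S_{r/2}}.
\]
\end{lemma}

\begin{proof}
Since $\Gamma_a(\Psi_\ell)\preceq\Gamma_a(\Psi)$, it suffices to treat a single chaos. Constants are trivial, so let
\[
 \Psi=\frac1{\ell!}\sum u_{n_1\dots n_\ell}\,\wick{x_{n_1}\cdots x_{n_\ell}},\qquad1\leq\ell\leq k,
\]
with $u$ symmetric. We use the standard decoupling by conditioning (see \cite[Section 2]{AG}). Write $x=\ell^{-1/2}(x^{(1)}+\dots+x^{(\ell)})$ with independent standard Gaussian vectors $x^{(j)}$. Then
\[
 \wick{x_{n_1}\cdots x_{n_\ell}}=\ell^{\ell/2}\,\E\big[x^{(1)}_{n_1}\cdots x^{(\ell)}_{n_\ell}\,\big|\,x\big].
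\]
By Jensen's inequality, we may therefore replace the Wick products by the decoupled products, at the cost of a constant.

Lust-Piquard's inequality \cite{LP}, \cite[Section 9.8]{P} states that, for $2\leq r\leq4$, the norm $\|\sum_nx_nT_n\|_r$ is at most a universal constant times the larger of the $S_r$ norms of the block row and the block column formed by the $T_n$. Applying it conditionally to each $x^{(j)}$ in turn gives $\|\Psi\|_r\leq C\max_{a\leq\ell}\|u^{(a)}\|_{S_r}$. Here $u^{(a)}$ is the flattening that places $a$ Gaussian indices with the rows. By \eqref{eq:parseval}, $u^{(a)}(u^{(a)})^*=(\ell-a)!\,\Gamma_a(\Psi)$, and the lemma follows.
\end{proof}

\section{Test Polynomials}

In this section we express $Q$ through the flattenings, and we show that an upper bound for $Q$ in degree $k$ implies one in every degree.

For a regular function $\psi:\R^M\to\C^D$, we call $u_\ell=\E[\nabla^\ell\psi]\in\cH_\ell$ its $\ell$th \emph{coefficient}. It is symmetric in its $\ell$ Gaussian indices, and $|u_\ell|^2=\ell!\,\|\psi_\ell\|_2^2$. Every finite sequence of such symmetric tensors is the coefficient sequence of a test polynomial. An operator $T:\cH_j\to\cH_i$ also acts from $\cH_{j+r}$ to $\cH_{i+r}$, as the identity on the last $r$ indices. We use the same letter for this extension.

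\begin{lemma}[The quadratic form]\label{lem:form}
For every regular $\psi$,
\begin{align}
 Q(\psi)&=\sum_{i+j=k}\binom ki\E\ip{\nabla^i\psi}{h^{(i)}\nabla^j\psi}\label{eq:form1}\\
 &=\sum_{r\geq0}\frac1{r!}\sum_{i+j=k}\binom ki\ip{u_{i+r}}{h^{(i)}u_{j+r}}.\label{eq:form2}
\end{align}
If $|h|$ is the Euclidean norm of the entries of $h$, then for $m\geq k$,
\begin{equation}\label{eq:truncation}
 |Q(\psi)-Q(\psi_{\leq m})|\leq C|h|\sum_{\ell>m-k}(\ell+1)^{\frac k2}\|\psi_\ell\|_2^2.
\end{equation}
\end{lemma}

\begin{proof}
For polynomials, \eqref{eq:form1} follows from \eqref{eq:ibp}, the Leibniz rule, and the symmetry of $h$. Then \eqref{eq:parseval} gives \eqref{eq:form2}. On polynomials of degree at most $\ell$, multiplication by $x_n$ has $L^2$ operator norm at most $2\sqrt{\ell+1}$. Hence $\sum_\ell\|G\psi_\ell\|_2<\infty$ for regular $\psi$, and both formulas pass to the limit.

The term of \eqref{eq:form2} indexed by $(r,i,j)$ has modulus at most
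\[
 2^k|h|(r+k)^{\frac k2}\|\psi_{i+r}\|_2\|\psi_{j+r}\|_2.
\]
Truncation at degree $m$ removes this term only if one of $i+r$ and $j+r$ exceeds $m$, and then both exceed $m-k$. Summing proves \eqref{eq:truncation}.
\end{proof}

\begin{example}
For $k=2$, formula \eqref{eq:form2} shows that $\Lambda_2(h)$ is the largest eigenvalue of
\[
 \begin{pmatrix}0&0&\sqrt2\,h^{(0)}\\0&2h^{(1)}&0\\\sqrt2\,h^{(2)}&0&4\,h^{(1)}\otimes I\end{pmatrix},
\]
compressed to the symmetric tensors in $\cH_0\oplus\cH_1\oplus\cH_2$. A very negative lower right block can offset large off-diagonal blocks. This is what happens in \eqref{eq:spike}.
\end{example}

\begin{example}[Sharpness]\label{ex:sharp}
Let $G$ be diagonal with entries $H_k(x_1),\dots,H_k(x_D)$, where $H_k$ is the monic Hermite polynomial. Applying Cauchy--Schwarz and \eqref{eq:hyper} to each coordinate of $\psi$ gives $\Lambda_k(h)\leq3^k\sqrt{k!}$. On the other hand, $H_k(t)\sim t^k$ as $t\to\infty$, so the Gaussian tail gives
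\[
 \|\lambda_+(G)\|_p\geq c(p+\log D)^{\frac k2}.
\]
The case $D=1$ also shows that the factor $q^{k/2}$ in Theorem~\ref{thm:schatten} is optimal.
\end{example}

\begin{example}[Centering is not enough]\label{ex:centered}
Fix $m$. The form $f\mapsto\E[x_1^2|f|^2]$ is positive definite on the finite-dimensional space of polynomials $f(x_1,x_2)$ of degree at most $m$. So there is $\varepsilon\in(0,1)$, depending only on $m$, such that $\E[(\varepsilon x_2^2-x_1^2)|f|^2]\leq0$ on this space. Let $y=(x_3,\dots,x_{D+2})$ and
\[
 W=(\varepsilon x_2^2-x_1^2)\,yy^{\mathsf T},\qquad\widetilde G=W-\E W=W+(1-\varepsilon)I.
\]
The entries of $\widetilde G$ are linear combinations of centered products of four Gaussians. If $\deg\psi\leq m$, then conditioning on $y$ gives $\E\ip\psi{W\psi}\leq0$, and hence $\E\ip\psi{\widetilde G\psi}\leq\E|\psi|^2$. Nevertheless,
\[
 \E[\lambda_+(\widetilde G)]\geq D\,\E\big[(\varepsilon x_2^2-x_1^2)_+\big],
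\]
which grows linearly in $D$.
\end{example}

To pass from degree $k$ to higher degrees, we apply \eqref{eq:majorant} to slices of the coefficients. This creates errors involving the negative part of the middle flattening, on which we have no bound. We choose weights so that the diagonal terms of \eqref{eq:form2} cancel these errors.

\begin{lemma}[Extension to all degrees]\label{lem:extension}
If $(A_0,\dots,A_k)$ is a majorant of $h$, then every regular $\psi$ satisfies
\[
 Q(\psi)\leq C\sum_{a=0}^k\sum_{\ell\geq0}(\ell+1)^{\frac k2-a}\,\E\ip{\nabla^a\psi_\ell}{A_a\nabla^a\psi_\ell}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:truncation}, we may assume that $\psi$ is a polynomial. For symmetric $u\in\cH_\ell$, set
\[
 \cA(u)=\sum_{a\leq\min(k,\ell)}\ip u{A_au}.
\]
By \eqref{eq:parseval}, we have $\E\ip{\nabla^a\psi_\ell}{A_a\nabla^a\psi_\ell}=\ip{u_\ell}{A_au_\ell}/(\ell-a)!$ for $a\leq\ell$. In particular, the right side of \eqref{eq:majorant} is at most $\sum_\ell\cA(u_\ell)$. Since $(\ell-a)!/\ell!\leq C(\ell+1)^{-a}$ for $a\leq\min(k,\ell)$, it is enough to prove
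\begin{equation}\label{eq:goal}
 Q(\psi)\leq C\sum_\ell(\ell+1)^{\frac k2}\frac{\cA(u_\ell)}{\ell!}.
\end{equation}

Suppose first that $k=2\kappa$. For $\ell\geq\kappa$ and symmetric $u\in\cH_\ell$, define
\[
 \cB(u)=\sum_{a\leq\kappa}\ip u{A_au}-\binom k\kappa\ip u{h^{(\kappa)}u}.
\]
For $\ell=\kappa$, apply \eqref{eq:majorant} to the polynomial whose only nonzero coefficient is $u$. This gives $\cB(u)\geq0$. For larger $\ell$, let $u[\nu]$ be the slice obtained by setting the last $|\nu|$ indices of $u$ equal to $\nu$. Slices are symmetric, and
\begin{equation}\label{eq:slices}
 \sum_{|\nu|=r}\cA(u[\nu])\leq\cA(u)\quad(r\leq\ell),\qquad\sum_{|\nu|=r}\cB(u[\nu])=\cB(u)\quad(r\leq\ell-\kappa).
\end{equation}
Therefore $\cB(u)\geq0$ for every $\ell\geq\kappa$. The terms of \eqref{eq:form2} with $i=j=\kappa$ contribute at most
\begin{equation}\label{eq:diagonal}
 \sum_{\ell\geq\kappa}\frac{\cA(u_\ell)-\cB(u_\ell)}{(\ell-\kappa)!}\leq\sum_{\ell\geq\kappa}\ell^\kappa\frac{\cA(u_\ell)}{\ell!}-\sum_{\ell\geq\kappa}\frac{\cB(u_\ell)}{(\ell-\kappa)!}.
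\end{equation}

Next, let $i<j$ with $i+j=k$, and let $v\in\cH_i$ and $w\in\cH_j$ be symmetric. Apply \eqref{eq:majorant} to the polynomial whose only nonzero coefficients are $v$ and $w$. Because $2i<k$, formula \eqref{eq:form2} contains no term that is quadratic in $v$. We obtain
\[
 2\binom ki\re\ip v{h^{(i)}w}+\frac1{(j-\kappa)!}\binom k\kappa\ip w{h^{(\kappa)}w}\leq\cA(v)+\cA(w).
\]
The second term on the left is at least $-\cB(w)$, so
\begin{equation}\label{eq:twolevel}
 2\binom ki\re\ip v{h^{(i)}w}\leq\cA(v)+\cA(w)+\cB(w).
\end{equation}
Given $r\geq0$, we use \eqref{eq:twolevel} with
\[
 v=\eta^{-\frac12}u_{i+r}[\nu],\qquad w=\eta^{\frac12}u_{j+r}[\nu],\qquad\eta=\frac1k(r+k)^{\frac k2-j}.
\]
Sum over $|\nu|=r$ using \eqref{eq:slices}, and divide by $r!$. Since $(r+b)!/r!\leq(r+k)^b$ for $0\leq b\leq k$, the result is
\begin{multline}\label{eq:offdiagonal}
 \frac2{r!}\binom ki\re\ip{u_{i+r}}{h^{(i)}u_{j+r}}\\
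 \leq k(r+k)^{\frac k2}\bigg(\frac{\cA(u_{i+r})}{(i+r)!}+\frac{\cA(u_{j+r})}{(j+r)!}\bigg)+\frac1k\,\frac{\cB(u_{j+r})}{(j+r-\kappa)!}.
\end{multline}
Now sum \eqref{eq:offdiagonal} over $r$ and over $i<j$, and add \eqref{eq:diagonal}. A given $\ell$ equals $j+r$ for at most $k$ pairs $(j,r)$. Thus the terms containing $\cB$ have a nonpositive sum, and the remaining terms give \eqref{eq:goal}.

For odd $k$, formula \eqref{eq:form2} has no terms with $i=j$. Then \eqref{eq:twolevel} and \eqref{eq:offdiagonal} hold with the $\cB$ terms deleted, and summing \eqref{eq:offdiagonal} proves \eqref{eq:goal}.
\end{proof}

\section{The Proof of the One-Sided Random Tensor Estimate}

For a matrix-valued function $\Psi$ with $D$ rows, put $Q(\Psi)=\tau(\Psi^*G\Psi)$. This is the sum of $Q$ over the columns of $\Psi$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
 Q(\Psi)\leq\tau(G_+\Psi\Psi^*)\leq\|G_+\|_q\|\Psi\|_{2q'}^2,
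\end{equation}
with equality for $\Psi=G_+^{(q-1)/2}$. To use Lemma~\ref{lem:extension}, we need to replace this optimizer by a function whose chaos expansion decays at a known rate. Its columns will then leave the positive spectral subspace of $G$ and meet eigenvalues that may be very negative. The next lemma shows that the loss is only a constant factor.

\begin{lemma}[Smoothing the optimizer]\label{lem:smoothing}
Let $q\geq2$ and suppose that $\|G_+\|_q=1$. Set
\[
 \Phi=G_+^{\frac{q-1}2},\qquad s=\frac1{8kq},\qquad\Psi=P_s\Phi.
\]
Then $\|\Phi^2\|_{q'}=1$ and $Q(\Psi)\geq\frac13$.
\end{lemma}

\begin{proof}
The first claim follows from $\Phi^{2q'}=G_+^q$. We next show that $\Psi$ retains most of the norm of $\Phi$. Let $x'=e^{-s}x+\sqrt{1-e^{-2s}}\,y$. The pair $(x,x')$ is exchangeable, so for square-integrable $F_1,F_2$,
\[
 \tau\big(F_1(F_2-P_sF_2)\big)=\tfrac12\,\E\Tr\big[(F_1(x)-F_1(x'))(F_2(x)-F_2(x'))\big].
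\]
Put $X=G_+^{(q+1)/2}$, so that $\tau(X\Phi)=1$. Lemma~\ref{lem:trace}(ii), with $S=G(x)$ and $T=G(x')$, and \eqref{eq:eigen} give
\[
 1-\tau(X\Psi)\leq\frac q2\,\tau\big(G_+^{q-1}(G-P_sG)\big)=\frac q2(1-e^{-ks})\leq\frac1{16}.
\]
The exponent conjugate to $2q'$ is $2q/(q+1)$, and $\|X\|_{2q/(q+1)}=1$. Hence $\|\Psi\|_{2q'}\geq15/16$. Since $q'\leq2$,
\[
 \tau\big((\Psi^2)^{q'}\big)\geq\Big(\frac{15}{16}\Big)^4\geq\frac34.
\]

Now consider the remainder $R=P_s(\Phi^2)-\Psi^2$. It is positive semidefinite by \eqref{eq:squares}. Lemma~\ref{lem:trace}(i) and the contractivity of $P_s$ yield
\[
 \tau(R^{q'})+\tau\big((\Psi^2)^{q'}\big)\leq\|P_s(\Phi^2)\|_{q'}^{q'}\leq1.
\]
Thus $\|R\|_{q'}\leq4^{-1/q'}\leq\frac12$. Because $R\succeq0$, only the positive part of $G$ is needed to bound its contribution:
\[
 \tau(RG)\leq\tau(RG_+)\leq\|R\|_{q'}\leq\tfrac12.
\]
By \eqref{eq:eigen}, $\tau(P_s(\Phi^2)G)=e^{-ks}\tau(\Phi^2G)=e^{-ks}\geq15/16$. Therefore
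\[
 Q(\Psi)=\tau\big(P_s(\Phi^2)G\big)-\tau(RG)\geq\frac{15}{16}-\frac12\geq\frac13.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:schatten}]
For the upper bound, we may assume by homogeneity that $\|G_+\|_q=1$. Take $\Phi$, $s$, and $\Psi$ from Lemma~\ref{lem:smoothing}, and let $(A_a)$ be a majorant. We apply Lemma~\ref{lem:extension} to each column of $\Psi$. Since $\Psi_\ell=e^{-s\ell}\Phi_\ell$,
\[
 \frac13\leq Q(\Psi)\leq C\sum_{a=0}^k\sum_{\ell\geq0}(\ell+1)^{\frac k2-a}e^{-2s\ell}\Tr\big[A_a\Gamma_a(\Phi_\ell)\big].
\]
All the traces are nonnegative. Group them according to $m\leq\ell+1<2m$, where $m=1,2,4,\dots$. By H\"older's inequality and \eqref{eq:gamma} with $r=q'$, the traces in one group add up to at most $Cm^a\|A_a\|_{S_q}$. Consequently,
\[
 \frac13\leq C\sum_{a=0}^k\|A_a\|_{S_q}\sum_{m\text{ dyadic}}m^{\frac k2}e^{-2s(m-1)}\leq Cs^{-\frac k2}\sum_{a=0}^k\|A_a\|_{S_q}.
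\]
Since $s^{-1}=8kq$, the upper bound follows on taking the infimum over majorants.

For the lower bound, note that $2\leq2q'\leq4$. By \eqref{eq:holder} and Lemma~\ref{lem:NCK}, there is $C_0=C_0(k)$ such that every matrix polynomial $\Psi$ of degree at most $k$ satisfies
\begin{equation}\label{eq:minimax}
 Q(\Psi)\leq C_0\|G_+\|_q\max_a\|\Gamma_a(\Psi)\|_{S_{q'}}=\max_{(A_a)\in\mathcal K}\sum_a\Tr[A_a\Gamma_a(\Psi)].
\end{equation}
Here $\mathcal K$ is the compact convex set of positive semidefinite tuples with $\sum_a\|A_a\|_{S_q}\leq C_0\|G_+\|_q$.

Let $\Omega$ be the compact convex set of positive operators of trace one on the Hilbert space of test polynomials of degree at most $k$. Write $\omega\in\Omega$ as a sum of rank-one operators $\psi_\alpha\otimes\psi_\alpha^*$, and let $\Psi$ have columns $\psi_\alpha$. The expression $\sum_a\Tr[A_a\Gamma_a(\Psi)]-Q(\Psi)$ depends only on $(A_a)$ and $\omega$, and it is affine in each. By \eqref{eq:minimax}, its maximum over $\mathcal K$ is nonnegative for every $\omega$. The minimax theorem gives one tuple in $\mathcal K$ for which it is nonnegative on all of $\Omega$. This tuple is a majorant, so $\Sigma_q(h)\leq C_0\|G_+\|_q$.
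\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\lambda=\lambda_+(G)$. We begin with the two lower bounds. If $\deg\psi\leq m$ and $p\geq2$, then \eqref{eq:hyper} gives
\[
 Q(\psi)\leq\E\big[\lambda|\psi|^2\big]\leq\|\lambda\|_p\|\psi\|_{2p'}^2\leq\Big(\frac{p+1}{p-1}\Big)^m\|\lambda\|_p\|\psi\|_2^2.
\]
Taking $m=k$ and $p=2$, and using Lemma~\ref{lem:moments}, we get $\Lambda_k(h)\leq9^k\|\lambda\|_1$. Taking $m=p$, we get $\Lambda_p(h)\leq9\|\lambda\|_p$.

For the upper bound in (i), observe that $(\Lambda_k(h)I,0,\dots,0)$ is a majorant. Theorem~\ref{thm:schatten} with $q=2p+\log D$ gives
\[
 \|\lambda\|_p\leq\|G_+\|_q\leq Cq^{\frac k2}D^{\frac1q}\Lambda_k(h)\leq C(p+\log D)^{\frac k2}\Lambda_k(h).
\]

It remains to prove the upper bound in (ii). Let $q\geq\max\{4,\log D\}$, normalize $\|G_+\|_q=1$, and take $\Phi$, $s$, and $\Psi$ from Lemma~\ref{lem:smoothing}. By H\"older's inequality,
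\[
 \|\Psi\|_2^2\leq\|\Phi\|_2^2=\tau(G_+^{q-1})\leq D^{\frac1q}\leq e.
\]
Choose $t$ with $e^{2t}=2$, and set $\Theta^\nu=(|\nu|!)^{-1/2}\partial^\nu P_t\Psi$. From \eqref{eq:squares} and \eqref{eq:parseval},
\begin{equation}\label{eq:theta}
 P_t(\Psi^2)=\sum_\nu(\Theta^\nu)^2,\qquad\sum_{|\nu|=r}\|\Theta^\nu_{\ell-r}\|_2^2=2^{-\ell}\binom\ell r\|\Psi_\ell\|_2^2\quad(r\leq\ell).
\end{equation}
We will discard the squares with many derivatives and truncate the others.

For an integer $L$, let $R=\sum_{|\nu|>L}(\Theta^\nu)^2$. By \eqref{eq:theta},
\[
 \|R\|_1\leq\sum_{\ell>L}\|\Psi_\ell\|_2^2\leq e^{1-2sL}.
\]
We also have $0\preceq R\preceq P_t(\Psi^2)\preceq P_{t+s}(\Phi^2)$. Lemma~\ref{lem:moments} gives
\[
 \|G_+\|_{2q-2}\leq e\|\lambda\|_{2q-2}\leq e2^{k/2}\|\lambda\|_q\leq e2^{k/2},
\]
and so $\|R\|_2\leq\|\Phi^2\|_2=\|G_+\|_{2q-2}^{q-1}\leq(e2^{k/2})^q$. Interpolating and using $q\geq4$, we find
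\[
 \tau(RG)\leq\|R\|_{q'}\leq\|R\|_1^{1-\frac2q}\|R\|_2^{\frac2q}\leq2^ke^{3-sL}.
\]
Take $L=\lceil K_1q\rceil$, with $K_1=K_1(k)$ so large that the right side is at most $2^{-k/2}/12$. Then \eqref{eq:eigen} and Lemma~\ref{lem:smoothing} imply
\begin{equation}\label{eq:kept}
 \sum_{|\nu|\leq L}Q(\Theta^\nu)=2^{-\frac k2}Q(\Psi)-\tau(RG)\geq\tfrac14\,2^{-\frac k2}.
\end{equation}

For the truncation, a crude bound on $h$ suffices. Since $\E G=0$, we have $\|G\|_1=2\tau(G_+)\leq2D$. Lemma~\ref{lem:moments} for the Hilbert--Schmidt norm then gives
\[
 |h|\leq\|G\|_2\leq3^k\|G\|_1\leq Ce^q.
\]
Moreover, $\sum_{r\leq L}\binom\ell r\leq2^L\sum_r\binom\ell r2^{-r}=2^L(3/2)^\ell$. For an integer $p\geq k$, it follows from \eqref{eq:truncation} and \eqref{eq:theta} that
\begin{align*}
 \sum_{|\nu|\leq L}\big|Q(\Theta^\nu)-Q(\Theta^\nu_{\leq p})\big|&\leq Ce^q2^L\sum_{\ell>p-k}(\ell+1)^{\frac k2}\Big(\frac34\Big)^\ell\|\Psi_\ell\|_2^2\\
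 &\leq Ce^q2^L\Big(\frac45\Big)^p.
\end{align*}
There is $K_2=K_2(k)\geq k$ such that this is at most $2^{-k/2}/8$ whenever $p\geq K_2q$. For such $p$, \eqref{eq:kept} gives
\[
 \tfrac18\,2^{-\frac k2}\leq\sum_{|\nu|\leq L}Q(\Theta^\nu_{\leq p})\leq\Lambda_p(h)\sum_\nu\|\Theta^\nu\|_2^2=\Lambda_p(h)\|\Psi\|_2^2\leq e\Lambda_p(h).
\]
Undoing the normalization, we obtain $\|\lambda\|_q\leq\|G_+\|_q\leq C\Lambda_p(h)$.

Finally, given an integer $p\geq6K_2\log(2D)$, choose $q=p/K_2$. This is at least $\max\{4,\log D\}$, and Lemma~\ref{lem:moments} gives $\|\lambda\|_p\leq(2K_2)^{k/2}\|\lambda\|_q\leq C\Lambda_p(h)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:flat}]
For any matrix $T$, the singular value decomposition gives
\[
 2\re\ip v{Tw}\leq\ip v{(TT^*)^{1/2}v}+\ip w{(T^*T)^{1/2}w}.
\]
Hence, by \eqref{eq:form1}, a majorant is given by
\[
 A_i=\binom ki\big(h^{(i)}(h^{(i)})^*\big)^{\frac12}\quad(i\neq k/2),\qquad A_{k/2}=\binom k{k/2}(h^{(k/2)})_+,
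\]
where the last operator is present only for even $k$. The flattenings $h^{(i)}$ and $h^{(k-i)}$ have the same nonzero singular values, so Theorem~\ref{thm:schatten} gives the second inequality. For $\deg\psi\leq k$, \eqref{eq:parseval} gives $\E|\nabla^a\psi|^2\leq k!\,\E|\psi|^2$. Therefore $\Lambda_k(h)\leq k!\sum_a\|A_a\|_{\op}$, and Theorem~\ref{thm:main}(i) gives the first inequality.
\end{proof}

\end{document}
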